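\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\PP{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\cM{\mathcal{M}}
\def\Vo{V_{\!\perp}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Log-Concave Ridge Estimation for Non-Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Str\"ahl defined density ridges through the directions of smallest conditional variance and identified them with Hessian ridges for twice continuously differentiable densities. We extend this result to densities whose logarithm is only semiconcave, a class containing all log-concave densities. The limiting directions are determined by the superdifferential and by a tangential derivative of the Hessian measure. For the Gaussian kernel, the existence of this derivative is necessary and sufficient for the corresponding expansion of the conditional covariance matrix. We also prove that the log-concave ridge search locates a crease of the density at rate $(\log n/n)^{2/(d+5)}$, whereas the fixed points of subspace constrained mean shift miss an asymmetric crease by a multiple of the bandwidth.
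\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From Smooth Ridges to Creases}

A ridge point of a density $f$ on $\R^d$ is a mode of $f$ within a suitable affine subspace. Eberly \cite{Eb}, Ozertem and Erdogmus \cite{OE} and Genovese et al.\ \cite{GPVW} take this subspace from the eigenvectors of a Hessian matrix. The estimation rate $(\log n/n)^{2/(d+8)}$ of \cite{GPVW} and the algorithmic guarantees of Qiao and Polonik \cite{QP} and Qiao \cite{Qi} need three or more derivatives. This excludes the sharpest ridges, the \emph{creases}, across which the gradient jumps.

Str\"ahl \cite{St} takes the subspace from a conditional covariance matrix instead, so his definition contains no derivative. His main result (Theorems \mbox{1--3} in order of appearance) concerns $f\in\mathcal C^2$ with an eigengap: as the bandwidth tends to zero, this subspace converges to the Hessian subspace, and the two ridge definitions agree. The proof uses the Taylor expansions of \cite{SZD}. What the definition yields for a non-smooth density is left open, and so is the convergence of the accompanying algorithm, the log-concave ridge search (LCRS).

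For the Gaussian kernel, the conditional covariance matrix is an affine function of the log-Hessian of the smoothed density. Chen, Li and Yao \cite{CLY} expand this matrix for distributions on smooth manifolds, and Brosse and Dalalyan \cite{BD} for distributions on manifolds with corners. There the support is singular, but the density is smooth in charts, and \cite{BD} lists non-smooth densities as an open direction. Jo \cite{Jo} studies Hessians of heat-regularized functions near minima with a power-type profile.

We assume only a one-sided bound on the second derivatives of $\log f$. No charts or smooth pieces are needed, and the creases may be dense. At a crease the normalized covariance matrix has eigenvalues of different orders. The diverging ones are easily identified. The difficulty is to show that they do not disturb the others; this is the content of Theorem~\ref{thm:expansion}. Theorems~\ref{thm:subspace} and~\ref{thm:ridge} then extend the equivalence in \cite{St}. Theorem~\ref{thm:lcrs} gives what is, to our knowledge, the first rate of convergence for the LCRS.

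\subsection{Ridge definitions}

Let $1\le s<d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\BB_r$ for the open ball of radius $r$ around $0$. A symmetric matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_d(M)$, and the columns of $\Vo(M)$ are orthonormal eigenvectors for the last $d-s$ of them. As in \cite{St}, $\dist(V,V')=\|VV^\top-V'V'^\top\|_F$.

\paragraph{Density function.}
Throughout, $f$ is a bounded probability density and $\ell=\log f$. Our basic assumption at a point $x$ is semiconcavity.
\begin{itemize}
\item[(A1)] For some $\kappa\ge0$, the function $\ell(y)-\kappa|y|^2/2$ is finite and concave on a ball around $x$.
\end{itemize}
This holds wherever $f$ is positive and $\mathcal C^2$, and at every interior point of the support of a log-concave density. Explicit formulas are available in the following special case.
\begin{itemize}
\item[(A2)] Near $x$ we have $\ell=\min_i\ell_i$ for finitely many $\mathcal C^2$ functions with $\ell_i(x)=\ell(x)$ and distinct gradients $p_i=D\ell_i(x)$.
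\end{itemize}

We recall some standard consequences of (A1); see \cite{CS}. The function $\ell$ is Lipschitz near $x$, and its distributional Hessian $D^2\ell$ is a matrix-valued measure. The superdifferential $\partial\ell(x)$ is non-empty, compact and convex, and it contains all limit points of $D\ell(y)$ as $y\to x$. Locally uniformly in $z$,
\[
\frac{\ell(x+hz)-\ell(x)}h\to\sigma(z):=\min_{p\in\partial\ell(x)}p^\top z\qquad\text{as }h\downarrow0 .
\]
Following the $\mathcal{VU}$-decomposition of Lemar\'echal, Oustry and Sagastiz\'abal \cite{LOS}, we put
\[
N=\operatorname{span}\bigl(\partial\ell(x)-\partial\ell(x)\bigr),\qquad T=N^\perp ,
\]
and let $P$ be the orthogonal projection onto $T$. In place of the Hessian matrix we use the averages
\[
H_r=D^2\ell(x+\BB_r)/|\BB_r| .
\]
We say that $\ell$ has the \emph{tangential Hessian $Q$ of order $\beta\in[0,1)$} at $x$ if
\begin{equation}\label{eq:Q}
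r^\beta\,PH_rP\to Q\qquad\text{as }r\downarrow0 .
\end{equation}

\begin{lem}\label{lem:hessian}
Under (A1), the limit $A=\lim_{r\downarrow0}rH_r$ exists and is negative semidefinite with null space $T$. Under (A2), condition \eqref{eq:Q} holds with $\beta=0$ and
\[
Q=\sum_i\gamma_i\,PD^2\ell_i(x)P,\qquad \gamma_i=|\{z\in\BB_1:p_i^\top z=\sigma(z)\}|/|\BB_1| .
\]
\end{lem}

\paragraph{The kernel function.}
We work with conditions (K0--4) of \cite{St}, which amount to the following.
\begin{itemize}
\item[(K)] $K(z)=k(|z|)$ is a bounded probability density with $\int z_1^2K(z)\,dz=1$ and $\int z_1^4K(z)\,dz=3$.
\end{itemize}
Let $K_h(z)=h^{-d}K(z/h)$. We need the first two shadows of $K$ in the sense of Cheng \cite{Ch}, namely $K_j(z)=k_j(|z|)$ for $j=1,2$, where
\[
k_1(\rho)=\int_\rho^\infty t\,k(t)\,dt,\qquad k_2(\rho)=\int_\rho^\infty t\,k_1(t)\,dt .
\]
Polar coordinates and (K) give $\int K_1=\int K_2=1$ and $\int K_1(z)zz^\top dz=I$. Hence $\omega(\rho)=\rho k_1(\rho)|\BB_\rho|$ is a probability density on $(0,\infty)$. The constants $b_\beta=\int\rho^{-\beta}\omega(\rho)\,d\rho$ are finite and positive for $0\le\beta\le1$, with $b_0=1$. The standard Gaussian kernel satisfies (K), and $K_1=K_2=K$.

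\paragraph{Two density ridge definitions.}
The first definition is that of \cite{St}, supplemented by a non-degenerate version. The second one replaces the Hessian subspace and involves no kernel.

\begin{defi}
Let $X\sim f$ and $Z_h\sim K_h$ be independent, and $\Sigma_h(x)=\Var(X\mid X+Z_h=x)$. Suppose that $\dist(\Vo(\Sigma_h(x)),\Vo(x))\to0$ as $h\downarrow0$ for some $\Vo(x)$ with orthonormal columns. Then $x\in R_s(f)$ if $z\mapsto\ell(x+\Vo(x)z)$ has a local maximum at $0$. We write $x\in R_s^\circ(f)$ if even $\ell(x+\Vo(x)z)\le\ell(x)-c|z|^2$ for some $c>0$ and all small $z$.
\end{defi}

\begin{defi}\label{def:W}
A point $x$ satisfying (A1) is \emph{regular}, with \emph{Hessian subspace} $W$, in each of these cases:
\begin{itemize}
\item[(i)] $\dim N=d-s$. Then $W=N$.
\item[(ii)] $\dim N>d-s$ and $\lambda_s(A)>\lambda_{s+1}(A)$. Then $W$ is the column space of $\Vo(A)$.
\item[(iii)] $\dim N<d-s$, a tangential Hessian $Q$ of some order exists, and $\lambda_s(Q|_T)>\lambda_{s+1}(Q|_T)$. Then $W$ is the orthogonal complement in $\R^d$ of the $s$ leading eigenvectors of $Q|_T$.
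\end{itemize}
\end{defi}

The setting of \cite{St} is contained in case (iii), with $N=\{0\}$, $\beta=0$ and $Q=D^2\ell(x)$.

\paragraph{Weighted distribution.}
Given $X+Z_h=x$, the vector $(X-x)/h$ has density proportional to $K(z)f(x+hz)$. The matrix
\[
\Gamma_h=\frac{\Sigma_h(x)-\theta_hh^2I}{h^4},\qquad \theta_h=\frac{\int K_1(z)f(x+hz)\,dz}{\int K(z)f(x+hz)\,dz},
\]
has the same ordered eigenvectors as $\Sigma_h(x)$. For the Gaussian kernel, $\theta_h=1$ and $\Gamma_h=D^2\log(K_h*f)(x)$. Let $P_h$ be the projection onto the span of the $\dim T$ leading eigenvectors of $\Gamma_h$.

\begin{thm}\label{thm:expansion}
Assume (A1) and (K), let $0\le\beta<1$, and let $h\downarrow0$.
\begin{itemize}
\item[(a)] We have $h\Gamma_h\to b_1A$ and $P_h\to P$.
\item[(b)] If $\ell$ has the tangential Hessian $Q$ of order $\beta$ at $x$, then
\begin{equation}\label{eq:limit}
h^\beta P_h\Gamma_hP_h\to b_\beta Q .
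\end{equation}
\item[(c)] Conversely, if $K$ is Gaussian and \eqref{eq:limit} holds for some matrix $Q$, then $\ell$ has the tangential Hessian $Q$ of order $\beta$ at $x$.
\end{itemize}
\end{thm}

For $N=\{0\}$, part (c) reduces to a classical converse Fatou theorem; compare Gehring \cite{Ge} and, for the Tauberian method, Rudin \cite{Ru}. The new step concerns $N\ne\{0\}$. Semiconcavity bounds the block of $\Gamma_h$ that couples $N$ and $T$ by $O(h^{-(1+\beta)/2})$, and a block of this size would change the limit \eqref{eq:limit}. We improve $O$ to $o$ by differentiating in $h$ and using that $\sigma$ is linear along rays.

\paragraph{Equivalence of the two ridge definitions.}
Theorem~\ref{thm:subspace} identifies the limiting subspace, and Theorem~\ref{thm:ridge} the ridge points.

\begin{thm}\label{thm:subspace}
Assume (K). At every regular point $x$ the limit $\Vo(x)$ exists, and its column space is $W$. In particular, it does not depend on the kernel.
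\end{thm}

\begin{thm}\label{thm:ridge}
Assume (K), and let $x$ be regular.
\begin{itemize}
\item[(a)] If $x\in R_s(f)$, then $0\in\Vo(x)^\top\partial\ell(x)$. If $0$ is an interior point of this subset of $\R^{d-s}$, then $x\in R^\circ_s(f)$.
\item[(b)] Assume (A2), and let $\Pi$ be the set of probability vectors $\pi$ with $\sum_i\pi_ip_i\perp W$. Then $x\in R_s^\circ(f)$ if and only if $\Pi\ne\emptyset$ and
\[
\min_{\pi\in\Pi}\sum_i\pi_i\,w^\top D^2\ell_i(x)w<0\qquad\text{for all }w\in W\setminus\{0\}\text{ with }\sigma(w)=0 .
\]
\end{itemize}
\end{thm}

For a single smooth piece, the condition in (b) reads $\Vo(D^2\ell(x))^\top D\ell(x)=0$ and $\lambda_{s+1}(D^2\ell(x))<0$. This is the equivalence of \cite{St}, with two necessary adjustments. Degenerate modes have to be excluded, as $\ell(y)=\text{const}+y_1^2-y_2^4$ shows at the origin. Also, the Hessian has to be that of $\ell$, since the Hessian ridge of $f$ can be strictly larger \cite{ZCY}.

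Case (i) of Definition~\ref{def:W} needs neither second derivatives nor an eigengap. It is also the typical case on $s$-dimensional creases. Indeed, the set where $\dim N>d-s$ is countably $(s-1)$-rectifiable \cite{AAC}. So (A1) alone yields the limit at $\mathcal H^s$-almost every point with $\dim N\ge d-s$.

For $\mathcal C^2$ densities, \cite{St} does not need rotational symmetry of the kernel. Section~\ref{sec:counter} shows that this assumption cannot be dropped at a crease.

\paragraph{Projected weighted distribution.}
For an orthogonal matrix $V$ and $z=(z',z'')\in\R^s\times\R^{d-s}$, let $g_h(z'')$ be the density proportional to $\int K(z)f(x+hVz)\,dz'$. In \cite{St} it is shown to be log-concave at ridge points when $\ell$ has bounded continuous second derivatives. The same argument works under a one-sided bound, and the last statement below explains our choice of (A1).

\begin{thm}\label{thm:projected}
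Let $\ell-\kappa|\cdot|^2/2$ and $\log K+c|\cdot|^2/2$ be concave functions $\R^d\to[-\infty,\infty)$, and let $\kappa h^2\le c$. Then $g_h$ is log-concave for every $V$ and every $x$ with $K_h*f(x)>0$. For the Gaussian kernel, the weighted density is log-concave if and only if $\ell-|\cdot|^2/(2h^2)$ is concave.
\end{thm}

\section{Algorithms}

In this section $X_1,\dots,X_n$ is an independent sample from $f$, the kernel is Gaussian, $s=d-1$ and $h=h_n\to0$. We wish to estimate a compact piece $\cM$ of a crease.
\begin{itemize}
\item[(A3)] On an open set $U$ we have $\ell=\min(\ell_1,\ell_2)$ with $\ell_1,\ell_2\in\mathcal C^2(U)$, and $\cM\subset U\cap\{\ell_1=\ell_2\}$ is compact. For each $y\in\cM$ the vector $D\ell_1(y)-D\ell_2(y)$ is non-zero, and its unit direction $\xi(y)$ satisfies
\[
a_1(y):=\xi(y)^\top D\ell_1(y)>0,\qquad a_2(y):=-\xi(y)^\top D\ell_2(y)>0 .
\]
\end{itemize}
Let $a>0$ be the minimum of $a_1$ and $a_2$ over $\cM$. By Theorems~\ref{thm:subspace} and~\ref{thm:ridge}, $\Vo(y)=\pm\xi(y)$ and $\cM\subset R^\circ_{d-1}(f)$.

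\subsection{Subspace Constrained Mean Shift Algorithm}

Let $\hat f$ be the kernel density estimator. The fixed points of the subspace constrained mean shift (SCMS) of \cite{OE} are the solutions of $\Vo(D^2\log\hat f(x))^\top D\hat f(x)=0$. Smoothing moves them away from an asymmetric crease.

\begin{thm}\label{thm:scms}
Assume (A3) and $nh^{d+2}/\log n\to\infty$, and let $y\in\cM$ with $a_1(y)\ne a_2(y)$. There is $c>0$ such that, with probability tending to one, the SCMS has no fixed point within distance $ch$ of $y$.
\end{thm}

For all these bandwidths the error is therefore of larger order than $(\log n/n)^{1/(d+2)}$.

\subsection{Log-Concave Ridge Search Algorithm}

One step of the LCRS of \cite{St} at a point $x$ has two parts.

\paragraph{Finding direction.}
Give $X_i$ a weight $w_i$ proportional to $K_h(X_i-x)$, with $\sum_iw_i=1$. Let $\hat\Sigma_h(x)$ be the covariance matrix of $\sum_iw_i\delta_{X_i}$, and $v=\Vo(\hat\Sigma_h(x))$.

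\paragraph{Finding mode of projection.}
Let $m$ be a mode of the log-concave maximum likelihood estimator for $\sum_iw_i\delta_{v^\top(X_i-x)}$, and move to $x+mv$.

\paragraph{Rate of convergence.}
The algorithm stops after a step with $|m|\le\mathrm{tol}$. We also stop it after at most $\lceil\Lambda/h\rceil$ steps, where $\Lambda\ge8/a$ is any fixed number.

\begin{thm}\label{thm:lcrs}
Assume (A3). There are constants $C_0$ and $C$ with the following property. If $nh^{d+5}\ge C_0\log n$ and $\mathrm{tol}=o(h^2)$, then for large $n$, with probability at least $1-1/n$, simultaneously for all $y\in\cM$ and $|t|\le h$, the LCRS started at $y+t\xi(y)$ returns a point $\hat x$ with
\[
|\hat x-y|\le Ch^2 .
\]
\end{thm}

Take $h=(C_0\log n/n)^{1/(d+5)}$ and starting points whose base points $y$ form an $h^2$-net of $\cM$. The output then has Hausdorff distance $O_p((\log n/n)^{2/(d+5)})$ from $\cM$. Since $2/(d+5)>1/(d+2)$ for $d\ge2$, this is polynomially smaller than the error in Theorem~\ref{thm:scms}.

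\section{Examples}

\subsection{Creased Densities}

Let $\tau(t)=\min(a_1t,-a_2t)$ with constants $a_1,a_2>0$.

\paragraph{Circle data.}
The planar density proportional to $\exp\tau(|y|-1)$ satisfies (A3) with $\cM$ the unit circle. The LCRS attains the rate $(\log n/n)^{2/7}$. If $a_1\neq a_2$, the error in Theorem~\ref{thm:scms} exceeds $(\log n/n)^{1/4}$ in order.

\paragraph{Filaments within a wall.}
Near $0\in\R^3$ let $\ell(y',y_3)=\ell_0(y')+\tau(y_3-q(y'))$, where $\ell_0,q\in\mathcal C^2$, $q(0)=0$ and $Dq(0)=0$. At the origin $N=\R e_3$, and Lemma~\ref{lem:hessian} gives
\[
Q|_T=D^2\ell_0(0)+\tfrac12(a_2-a_1)D^2q(0).
\]
So the subspace for $s=1$ depends on the curvature of the wall, as well as on the values of $f$ on it.

\paragraph{Cusps and dense creases.}
Let $\ell=\ell_0-|y_d|^\alpha$ with $\ell_0\in\mathcal C^2$ and $1<\alpha<2$. On $\{y_d=0\}$ there is a tangential Hessian of order $2-\alpha$, a negative multiple of $e_de_d^\top$. Hence $W=\R e_d$ for $s=d-1$.

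Now let $\ell(y)=\text{const}-|y|^2-\sum_j2^{-j}|\xi_j^\top y-t_j|$, with unit vectors $\xi_j$ and $|t_j|\le j$ such that the hyperplanes $\{\xi_j^\top y=t_j\}$ have dense union. This log-concave density is $\mathcal C^1$ on no non-empty open set. Still, Theorem~\ref{thm:subspace} applies whenever the normals of the hyperplanes through $x$ span a space of dimension $d-s$, and the limit is that space.

\subsection{Two Counterexamples}\label{sec:counter}

\paragraph{Some condition like \eqref{eq:Q} is needed.}
Near $0\in\R^2$ let $\ell(y)=\text{const}-\psi(y_1)-y_2^2$, where $\psi$ is even and $\mathcal C^1$ with $\psi''(t)=2+\sin\log\log(1/|t|)$. Then $\ell$ is concave with Lipschitz gradient. Formula \eqref{eq:exact} below and dominated convergence give
\[
\Gamma_h=-\diag\bigl(2+\sin\log\log(1/h),\,2\bigr)+o(1)
\]
at the origin. Both coordinate axes are limit points of $\Vo(\Sigma_h(0))$.

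\paragraph{Rotational symmetry cannot be dropped.}
Let $Y\in\R^2$ have independent coordinates taking the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Let $G$ be an independent standard Gaussian vector. The density of $Z=\sqrt{1-\eps^2}\,Y+\eps G$ is bounded, invariant under sign changes and permutations, and has Gaussian moments up to order four. These are conditions (K0--3) of \cite{St}. For a unit vector $\xi$ and $\ell(y)=\text{const}-|\xi^\top y|$ near $0$, this kernel gives
\[
\Sigma_h(0)=h^2I-h^3\,\Ex\bigl((ZZ^\top-I)|\xi^\top Z|\bigr)+o(h^3).
\]
Suppose the last eigenvector converged to $\pm\xi$ for every $\xi$. Then $\Ex(ZZ^\top|\xi^\top Z|)\xi=\frac13D_\xi\Ex|\xi^\top Z|^3$ would be parallel to $\xi$, so $\Ex|\xi^\top Z|^3$ would be constant on the unit circle. But as $\eps\to0$, its values at $(1,0)$ and $(1,1)/\sqrt2$ tend to $\sqrt3$ and $\sqrt{8/3}$.

\subsection{Discussion}

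The simulations in \cite{St} suggest that the LCRS has less smoothing bias than the SCMS. Theorems~\ref{thm:scms} and~\ref{thm:lcrs} prove this for asymmetric creases.

Theorem~\ref{thm:lcrs} is local in the starting point, and we do not claim that its rate is minimax. Estimators designed for kinks, such as that of Cheng and Raimondo \cite{CR} in univariate regression, may be faster under (A3). Also, the necessity in Theorem~\ref{thm:expansion}(c) concerns the matrix limit \eqref{eq:limit}; the subspace alone may converge without it.

\appendix

\section{Auxiliary Results}

\subsection{Matrix Analysis}

We use the Davis--Kahan theorem in the form \cite[Theorem 2]{YWS}: for symmetric $M,M'$ with $\lambda_s(M)>\lambda_{s+1}(M)$,
\begin{equation}\label{eq:DK}
\dist\bigl(\Vo(M),\Vo(M')\bigr)\le\frac{2^{3/2}\|M-M'\|_F}{\lambda_s(M)-\lambda_{s+1}(M)} .
\end{equation}
We write $M_{TT}=PMP$, $M_{NT}=(I-P)MP$ and so on. The inverse of $M_{NN}$ is taken on $N$. The Schur complement is
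\[
S(M)=M_{TT}-M_{TN}M_{NN}^{-1}M_{NT},
\]
with $S(M)=M$ if $N=\{0\}$.

\begin{lem}\label{lem:schur}
Let $M_h,E_h$ be symmetric. Suppose that, as $h\downarrow0$, $E_h$ is bounded and $hM_h$ tends to a positive semidefinite matrix with null space $T$. Let $P_h$ project onto the eigenvectors for the $\dim T$ smallest eigenvalues of $G_h=M_h+E_h$, and let $\beta\ge0$. Then $h^\beta P_hG_hP_h$ converges if and only if $h^\beta(S(M_h)+PE_hP)$ does, and the limits agree.
\end{lem}

\begin{proof}
Put $R(M)=P-M_{TN}M_{NN}^{-1}$, so that $R(M)M=S(M)$. We have $P_h\to P$, and $R_t:=R(M_h+tE_h)\to P$ uniformly in $t\in[0,1]$. Since $\frac d{dt}S(M_h+tE_h)=R_tE_hR_t^\top$,
\[
S(G_h)=S(M_h)+PE_hP+o(1).
\]
Furthermore, $S(G_h)=S(G_h)P$ and $S(G_h)P_h=R_1G_hP_h=R_1P_hG_hP_h$. Therefore
\[
S(G_h)-P_hG_hP_h=S(G_h)(P-P_h)+(R_1-P_h)P_hG_hP_h .
\]
The right side is $o(\|S(G_h)\|+\|P_hG_hP_h\|)$, which proves the claim.
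\end{proof}

\subsection{Mode of the Log-Concave Estimator}

Let $\PP$ be a non-degenerate, finitely supported distribution on $\R$ with distribution function $G$. Let $\hat p$ be its log-concave maximum likelihood estimator, with distribution function $\hat G$. We write $\phi,\Phi$ for the standard normal density and distribution function. The following facts are from \cite[Theorems 2.7 and 2.15, Remarks 2.8 and 2.10]{DSS}.
\begin{itemize}
\item[(L1)] On its support, $\log\hat p$ is piecewise linear with finitely many knots.
\item[(L2)] We have $\Psi(u):=\int_{-\infty}^u(\hat G-G)\le0$ for all $u$. At a knot $u$, we have $\Psi(u)=0$ and $|\hat G(u)-G(u)|\le\PP\{u\}$.
\item[(L3)] If $\int|G-\Phi|\to0$, then $\hat p\to\phi$ locally uniformly.
\end{itemize}
The next lemma is a deterministic counterpart of the $n^{-1/5}$ rate for the mode in \cite{BRW}. The idea of bounding the gaps between knots comes from \cite{DR,BRW}. Here we have to allow weights and kinks.

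\begin{lem}\label{lem:mode}
There are universal constants $\eps_*,C_*>0$ with the following property. Let $\int|G-\Phi|\le\eps_*$. Let $p:[-1,1]\to[1/5,1/2]$ be such that $\log p(u)+u^2/4$ is concave and $p$ is maximal at $m_0\in[-1/2,1/2]$. Let $0<\delta\le1$ and
\begin{equation}\label{eq:noise}
\Bigl|\PP(B)-\int_Bp\Bigr|\le\sqrt{\delta^5|B|}+\delta^5
\end{equation}
for all intervals $B\subset[-1,1]$, including single points. Then every mode $\hat m$ of $\hat p$ satisfies $|\hat m-m_0|\le C_*\delta$.
\end{lem}

\begin{proof}
By (L3), choose $\eps_*$ such that $|\log\hat p-\log\phi|\le10^{-3}$ on $[-1,1]$. Then $1/5\le\hat p\le1/2$ on $[-1,1]$ and $|\hat m|\le1/4$. Moreover, $\log\hat p$ has knots in both $(-1,-1/2)$ and $(1/2,1)$, because the second differences of $\log\phi$ with step $1/4$ equal $-1/16$.

\emph{Gaps between knots.} Let $u_1<u_2$ be consecutive knots in $(-1,1)$ and $r=u_2-u_1$. On $(u_1,u_2)$ the function $\psi=\hat p/p\ge2/5$ satisfies $(\log\psi)''\ge1/2$, hence $\psi''\ge1/5$, in the sense of distributions.

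Let $q$ be the monic quadratic polynomial orthogonal to all affine functions in $L^2([u_1,u_2],p)$. It has two distinct zeros in $(u_1,u_2)$, so $|q|\le r^2$ and $|q'|\le2r$ there. Subtracting from $\psi$ its affine interpolant at these zeros leaves $q$ times a second divided difference of $\psi$, and the latter is at least $1/10$. The square of a monic quadratic has integral at least $r^5/180$ over an interval of length $r$. Hence
\[
\int_{u_1}^{u_2}q(\hat p-p)=\int_{u_1}^{u_2}q\psi p\ge\frac1{10}\int_{u_1}^{u_2}q^2p\ge\frac{r^5}{9000}.
\]
On the other hand, integration by parts, (L2) and \eqref{eq:noise} give
\begin{align*}
\int_{(u_1,u_2]}q\,d(\hat G-G)&=\bigl[q(\hat G-G)\bigr]_{u_1}^{u_2}+2\int_{u_1}^{u_2}\Psi\le2r^2\delta^5,\\
\Bigl|\int_{(u_1,u_2]}q\,d\PP-\int_{u_1}^{u_2}qp\Bigr|&\le3r^2\bigl(\sqrt{\delta^5r}+\delta^5\bigr).
\end{align*}
So $r^3\le45000(\sqrt{\delta^5r}+\delta^5)$, and $r\le C\delta$ for a universal $C$.

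\emph{The mode.} By symmetry we may assume $D=\hat m-m_0\ge3(2C+1)\delta$. Then the first and the last third of $[m_0,\hat m]$ each contain an interval of length at least $\delta$ whose endpoints are knots. On each of these two intervals, the averages of $\hat p$ and $p$ differ by at most $\delta^2+3\delta^4\le4\delta^2$, by (L2) and \eqref{eq:noise}.

As $\hat p$ is non-decreasing up to $\hat m$, its average on the first interval is at most that on the second. But $(\log p)'(u)\le-(u-m_0)/2$ for almost all $u>m_0$. So $p$ is decreasing there, and $\log p$ drops by at least $D^2/12$ over the middle third. The average of $p$ on the first interval thus exceeds that on the second by at least $D^2/60$. It follows that $D^2/60\le8\delta^2$.
\end{proof}

\section{Proofs}

\subsection{Ridges}

We take $x=0$. Non-negative measures that converge as distributions also converge vaguely, which gives the following fact.
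\begin{itemize}
\item[(V)] Let $\psi_r\to\psi$ in $L^1_{\rm loc}$, and let $\partial_e^2\psi_r\le C\,dz$ for a fixed vector $e$. Then $\partial_e^2\psi_r\to\partial_e^2\psi$ vaguely. The masses of a ball converge if $|\partial_e^2\psi|$ does not charge its boundary.
\end{itemize}
Statements about matrices follow from (V) by polarization.

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
The function $\sigma$ is concave and positively homogeneous. So $D^2\sigma$ is negative semidefinite and $D^2\sigma(\BB_\rho)=\rho^{d-1}D^2\sigma(\BB_1)$. In particular, spheres around $0$ carry no mass. Applying (V) to $(\ell(rz)-\ell(0))/r$ gives $rH_r\to A=D^2\sigma(\BB_1)/|\BB_1|$.

If $e\in T$, then $\sigma$ is affine along all lines parallel to $e$, so $e^\top Ae=0$. Conversely, $e^\top Ae=0$ implies $\partial_e^2\sigma=0$ on $\R^d$ by homogeneity. Then $\sigma(e)+\sigma(-e)=0$, which means that $p^\top e$ is constant on $\partial\ell(0)$, that is, $e\in T$.

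Under (A2), $\partial\ell(0)$ is the convex hull of the $p_i$. For almost every $z$ there is a unique index $i(z)$ minimizing $p_i^\top z$. The functions $\psi_r(z)=r^{-2}(\ell(rz)-\ell(0)-r\sigma(z))$ are locally uniformly bounded and converge almost everywhere to $\psi(z)=z^\top D^2\ell_{i(z)}(0)z/2$. For $e\in T$ we have $\partial_e^2\sigma=0$ and $i(z+te)=i(z)$. Hence
\[
\partial_e^2\psi_r(\BB_1)=|\BB_1|\,e^\top H_re,\qquad\partial_e^2\psi=e^\top D^2\ell_{i(z)}(0)e\,dz,
\]
and (V) proves the formula for $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
\emph{Step 1: Localization.}
Let $F=\chi f/f(0)$, where $\chi$ is a smooth cut-off function with values in $[0,1]$, small support and $\chi=1$ near $0$. Then $F$ is Lipschitz with compact support, and $D^2F=F\,(D^2\ell+D\ell D\ell^\top dy)$ near $0$. After enlarging $\kappa$, the measure
\[
\nu=\kappa I\,dy-D^2F
\]
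is positive semidefinite on $\R^d$. Put $\nu_h(B)=h^{-d}\nu(hB)$ and $\bar\nu(r)=\nu(\BB_r)/|\BB_r|$. We apply (V) to $(F(hz)-1)/h\to\sigma(z)$. Since $D^2F$ is a finite measure, we obtain
\begin{equation}\label{eq:nu}
h\nu_h\to-D^2\sigma\ \text{ vaguely},\qquad r\bar\nu(r)\to-A,\qquad\|\bar\nu(r)\|\le C(1+1/r)\ \text{ for all }r>0 .
\end{equation}

Let $g$ be the common value of $Pp$ for $p\in\partial\ell(0)$. Then $P\,D\ell(y)\to g$ as $y\to0$ through points of differentiability. For a unit vector $e\in T$, Lemma~\ref{lem:hessian} gives
\[
|\partial_e^2\ell|(\BB_r)/|\BB_r|\le2\kappa-e^\top H_re=o(1/r).
\]
As $F=1+O(r)$ on $\BB_r$, the formula for $D^2F$ yields
\begin{equation}\label{eq:nuTT}
P\bar\nu(r)P=\kappa P-gg^\top-PH_rP+o(1).
\end{equation}

\emph{Step 2: The covariance matrix.}
The density $f$ is bounded, and both $\int|z|^4K$ and $\int|z|^2K_1$ are finite. So replacing $f(hz)/f(0)$ by $F(hz)$ changes its integrals against $K$, $zK$, $zz^\top K$ and $K_1$ by $o(h^2)$. This changes $\Gamma_h$ by $o(1)$. Let
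\[
s_h=\int K(z)F(hz)\,dz,\qquad \bar g_h=\int K_1(z)DF(hz)\,dz,\qquad M_h=\int K_2\,d\nu_h=\int_0^\infty\omega(\rho)\bar\nu(h\rho)\,d\rho .
\]
We have $DK_1=-zK$, $DK_2=-zK_1$ and $D^2K_2=zz^\top K-K_1I$. Integration by parts gives
\[
\int zK(z)F(hz)\,dz=h\bar g_h,\qquad\int\bigl(zz^\top K(z)-K_1(z)I\bigr)F(hz)\,dz=h^2(\kappa I-M_h).
\]
Consequently,
\begin{equation}\label{eq:exact}
-s_h\Gamma_h=M_h+E_h,\qquad E_h=-\kappa I+\bar g_h\bar g_h^\top/s_h+o(1).
\end{equation}
Here $s_h\to1$, $E_h$ is bounded, and $PE_hP\to-\kappa P+gg^\top$. By \eqref{eq:nu} and dominated convergence,
\[
J(h):=hM_h\to-b_1A .
\]
Together with Lemma~\ref{lem:hessian}, this proves (a).

For (b) and (c), either of \eqref{eq:Q} and \eqref{eq:limit} forces $Q=PQP$. Put $\tilde Q=-Q+1_{\{\beta=0\}}(\kappa P-gg^\top)$. By \eqref{eq:nuTT}, Lemma~\ref{lem:schur} and $b_0=1$,
\begin{align}
\eqref{eq:Q}&\iff r^\beta P\bar\nu(r)P\to\tilde Q,\label{eq:Q2}\\
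\eqref{eq:limit}&\iff h^\beta S(M_h)\to b_\beta\tilde Q.\label{eq:limit2}
\end{align}

\emph{Step 3: Differentiation in the bandwidth.}
Integration by parts shows that $J(h)=\kappa hI-\int K_1(z)\,z\,DF(hz)^\top dz$. Since $\int K_1zz^\top=I$,
\[
J'(h)=\int K_1(z)\,zz^\top\nu_h(dz).
\]
This is immediate for smooth $F$. In general we mollify $F$; both $J$ and the displayed integral then converge locally uniformly in $h>0$, because $K_1$ is continuous. Thus $J$ is continuously differentiable with this derivative.

The Cauchy--Schwarz inequality for the positive semidefinite measure $\nu_h$ gives, for $e\in\R^d$ and $j\in\{0,1\}$,
\begin{equation}\label{eq:CS}
|J'(h)e|^2\le\frac{\eta_j(h)}h\int|z|^{2-2j}K_1(z)\,e^\top\nu_h(dz)e,\qquad\eta_j(h):=h\int|z|^{2j}K_1(z)\,z^\top\nu_h(dz)z .
\end{equation}
By the definition of $K_1$,
\[
\eta_j(h)=\int_0^\infty\rho k(\rho)\Bigl(h\int_{\BB_\rho}|z|^{2j}z^\top\nu_h(dz)z\Bigr)d\rho .
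\]
Differentiating Euler's identity $z^\top D\sigma=\sigma$ shows that the measure $D^2\sigma(dz)\,z$ vanishes. By \eqref{eq:nu}, the bracket therefore tends to $0$ for each $\rho$, and it is at most $C\rho^{2j+2}(\rho^{d-1}+\rho^d)$ for $h\le1$. As $\int\rho^{d+3}k(\rho)\,d\rho<\infty$, we get $\eta_0(h)\to0$. For the Gaussian kernel we also get $\eta_1(h)\to0$.

\emph{Step 4: Proof of (b).}
By \eqref{eq:Q2} and \eqref{eq:nu}, $\|P\bar\nu(r)P\|\le C(1+r^{-\beta})$ for all $r>0$. Dominated convergence gives
\begin{equation}\label{eq:MTT}
h^\beta PM_hP\to b_\beta\tilde Q .
\end{equation}
For a unit vector $e\in T$,
\[
\int|z|^2K_1(z)\,e^\top\nu_h(dz)e\le C\int_0^\infty\rho^{d+3}k(\rho)\bigl(1+(h\rho)^{-\beta}\bigr)d\rho=O(h^{-\beta}).
\]
So \eqref{eq:CS} with $j=0$ shows that $J'(h)e=o(h^{-(1+\beta)/2})$. This is integrable at $0$, since $\beta<1$, and $J(0+)e=-b_1Ae=0$. Hence $J(h)e=o(h^{(1-\beta)/2})$, and so $(M_h)_{NT}=o(h^{-(1+\beta)/2})$. As $(M_h)_{NN}^{-1}=O(h)$, we conclude that
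\begin{equation}\label{eq:decouple}
PM_hP-S(M_h)=o(h^{-\beta}).
\end{equation}
Now \eqref{eq:MTT} and \eqref{eq:limit2} prove (b).

\emph{Step 5: Proof of (c).}
Let $K$ be Gaussian and assume \eqref{eq:limit}. Then $S(M_h)=O(h^{-\beta})$ by \eqref{eq:limit2}. We first show that \eqref{eq:decouple} still holds. This is trivial if $N=\{0\}$. Otherwise put $\Theta(h)=-J(h)_{NN}^{-1}J(h)_{NT}$ for small $h$, so that $\Theta(0+)=0$. For $e\in T$, the vector $e_h=e+\Theta(h)e$ satisfies
\[
(I-P)J(h)e_h=0,\qquad e_h^\top M_he_h=e^\top S(M_h)e=O(h^{-\beta}).
\]
Differentiating the first identity gives $\Theta'(h)e=-J(h)_{NN}^{-1}(I-P)J'(h)e_h$. We apply \eqref{eq:CS} to $e_h$ with $j=1$. Since $K_1=K_2$,
\[
|\Theta'(h)e|^2\le C\,\frac{\eta_1(h)}h\,e_h^\top M_he_h=o(h^{-1-\beta}).
\]
Thus $\Theta(h)=o(h^{(1-\beta)/2})$, and $PM_hP-S(M_h)=\Theta^\top(M_h)_{NN}\Theta=o(h^{-\beta})$. This is \eqref{eq:decouple}, and \eqref{eq:MTT} follows from \eqref{eq:limit2}.

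We finish with Karamata's Tauberian theorem \cite[Theorem 1.7.1$'$]{BGT}. It states that, for a non-negative measure $\mu$ on $[0,\infty)$ and $\alpha>0$, convergence of $\lambda^\alpha\int e^{-\lambda t}\mu(dt)$ to $c\ge0$ as $\lambda\to\infty$ implies $t^{-\alpha}\mu[0,t)\to c/\Gamma(1+\alpha)$ as $t\downarrow0$. Let $\mu$ be the image of $e^\top\nu e$ under $y\mapsto|y|^2$, where $e\in T$, and take $\lambda=1/(2h^2)$ and $\alpha=(d-\beta)/2$. Since
\[
e^\top M_he=(2\pi h^2)^{-d/2}\int e^{-\lambda t}\mu(dt),
\]
\eqref{eq:MTT} shows that $r^\beta e^\top\bar\nu(r)e$ converges. By polarization, $r^\beta P\bar\nu(r)P$ converges to some $\tilde Q'$. The argument for \eqref{eq:MTT} in Step 4 gives $h^\beta PM_hP\to b_\beta\tilde Q'$, so $\tilde Q'=\tilde Q$. By \eqref{eq:Q2}, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
In case (i), Lemma~\ref{lem:hessian} gives $\lambda_s(A)=0>\lambda_{s+1}(A)$, and $\Vo(A)$ spans $N$. So cases (i) and (ii) follow from Theorem~\ref{thm:expansion}(a) and \eqref{eq:DK}.

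In case (iii), fix $c>b_\beta\|Q\|$. By Theorem~\ref{thm:expansion},
\[
h^\beta P_h\Gamma_hP_h-c(I-P_h)\to b_\beta Q-c(I-P).
\]
As $s<\dim T$, for small $h$ the left side has the same $s$ leading eigenvectors as $\Sigma_h(x)$. The right side has a gap after its $s$-th eigenvalue, and its $s$ leading eigenvectors span $W^\perp$. Apply \eqref{eq:DK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
By Theorem~\ref{thm:subspace}, we have to examine $\ell$ on $W$. The arguments are the classical ones for optimality conditions in minimax problems; compare \cite{BS}.

(a) A local maximum forces $\sigma\le0$ on $W$. By separation, this is equivalent to $0\in\Vo^\top\partial\ell(0)$. If this set contains $\BB_c$, then $\sigma(w)\le-c|w|$ on $W$, and so $\ell(w)\le\ell(0)-c|w|/2$ for small $w\in W$.

(b) Write $L_i=D^2\ell_i(0)$. Suppose that $\ell(w)\le\ell(0)-c|w|^2$ for small $w\in W$. Then $\Pi\neq\emptyset$ by (a). Let $w\in W\setminus\{0\}$ with $\sigma(w)=0$, and $\mathcal I=\{i:p_i^\top w=0\}$. For $u\in W$ and $t\downarrow0$,
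\[
\ell(tw+t^2u/2)-\ell(0)=\frac{t^2}2\min_{i\in\mathcal I}\bigl(p_i^\top u+w^\top L_iw\bigr)+o(t^2).
\]
So this minimum is at most $-2c|w|^2$ for all $u\in W$. Linear programming duality yields $\pi\in\Pi$, supported on $\mathcal I$, with $\sum_i\pi_iw^\top L_iw\le-2c|w|^2$.

Conversely, assume the stated condition, and suppose that $0\notin R_s^\circ(f)$. Then $\ell(t_jw_j)\ge\ell(0)-o(t_j^2)$ for some $t_j\downarrow0$ and unit vectors $w_j\to w$ in $W$. This gives $\sigma(w)\ge0$, while $\Pi\ne\emptyset$ gives $\sigma(w)\le0$. Choose $\pi\in\Pi$ with $\sum_i\pi_iw^\top L_iw<0$. Since $\ell\le\sum_i\pi_i\ell_i$,
\[
\ell(t_jw_j)-\ell(0)\le\frac{t_j^2}2\Bigl(\sum_i\pi_iw^\top L_iw+o(1)\Bigr),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:projected}]
The function $\log K(z)+\ell(x+hVz)$ is the sum of a concave function and $(\kappa h^2-c)|z|^2/2$, so it is concave. Marginals of log-concave functions are log-concave \cite{Pr}. For the Gaussian kernel, the log-density of $X$ given $X+Z_h=x$ differs from $\ell(y)-|y|^2/(2h^2)$ by an affine function.
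\end{proof}

\subsection{Algorithms}

Fix $r_0>0$ such that the closed $2r_0$-neighbourhood of $\cM$ lies in $U$. Let $L\ge a$ bound $|D\ell_1|$ and $|D\ell_2|$ there. We consider $y\in\cM$ and $x$ with $|x-y|\le2h$, suppress the argument $y$ in $\xi,a_1,a_2$, and put $t=\xi^\top(x-y)$. All bounds below are uniform in such $x,y$ and in unit vectors $v$. Let $\eps_n=\log n/(nh^d)$; in both theorems $\sqrt{\eps_n}=o(h)$. With $Z_i=(X_i-x)/h$, define
\[
\hat\mu=\frac1{nh^df(y)}\sum_{i=1}^nK(Z_i)\delta_{Z_i},\qquad\mu(dz)=K(z)\frac{f(x+hz)}{f(y)}\,dz .
\]

\begin{lem}\label{lem:empirical}
For large $n$, the following holds with probability at least $1-1/n$. For all $x,y,v$ and all intervals $B\subset\R$,
\begin{align}
|(\hat\mu-\mu)\{z:v^\top z\in B\}|&\le C\bigl(\sqrt{\eps_n\min(|B|,1)}+\eps_n\bigr),\label{eq:slab}\\
\int z\,d\hat\mu&=h\bigl\{g+\bigl(a_1-(a_1+a_2)\Phi(t/h)\bigr)\xi\bigr\}+O(h^2+\sqrt{\eps_n}),\label{eq:mean}
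\end{align}
where $g=D\ell_1(y)-a_1\xi\perp\xi$. Moreover, $\hat\mu(\R^d)=1+O(h)$ and $\int|z|^2d\hat\mu=O(1)$, and with a suitable choice of sign,
\begin{equation}\label{eq:direction}
|\Vo(\hat\Sigma_h(x))-\xi|\le C(h+\sqrt{\eps_n}/h).
\end{equation}
\end{lem}

\begin{proof}
Intersections of a ball with a set $\{z:v^\top z\in B\}$ form a Vapnik--Chervonenkis class. By the relative deviation inequality \cite[Theorem 5.1]{BBL}, with probability at least $1-1/n$ every set $E$ in this class satisfies
\[
\Bigl|\frac{\#\{i:X_i\in E\}}n-\int_Ef\Bigr|\le C\Bigl(\sqrt{\frac{\log n}n\int_Ef}+\frac{\log n}n\Bigr).
\]
For $E=x+h\{z:|z|\le\rho,\ v^\top z\in B\}$, the right side is at most
\[
Ch^d\Bigl(\sqrt{\eps_n\rho^{d-1}\min(|B|,\rho)}+\eps_n\Bigr).
\]
The Gaussian kernel equals $\int_0^\infty1\{|z|\le\rho\}\,\rho k(\rho)\,d\rho$, so integration over $\rho$ gives \eqref{eq:slab}. On $\{|z|\le\rho\}$ we may also write $(v^\top z)_+^j=\int_0^\rho ju^{j-1}1\{v^\top z>u\}\,du$ for $j=1,2$. The same integration and polarization show that all moments of $\hat\mu-\mu$ of order at most two are $O(\sqrt{\eps_n})$.

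Let $\tau(u)=\min(a_1u,-a_2u)$. Taylor's formula for $\ell_1,\ell_2$ at $y$ gives
\begin{equation}\label{eq:taylor}
\frac{f(x+hz)}{f(y)}=1+g^\top(x-y+hz)+h\,\tau(t/h+\xi^\top z)+O\bigl(h^2(1+|z|^2)\bigr)
\end{equation}
for $h|z|\le r_0$. Since $f$ is bounded, this holds for all $z$. As $\tau''=-(a_1+a_2)\delta_0$, Gaussian integration by parts yields $\hat\mu(\R^d)=1+O(h)$, formula \eqref{eq:mean}, and
\[
\int(zz^\top-I)\,d\hat\mu=-h(a_1+a_2)\phi(t/h)\,\xi\xi^\top+O(h^2+\sqrt{\eps_n}).
\]
The matrix $h^{-2}\hat\Sigma_h(x)-I$ therefore has the same expansion. Since $|t/h|\le2$, \eqref{eq:DK} gives \eqref{eq:direction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scms}]
For the Gaussian kernel, $D^2\log\hat f(x)=h^{-4}(\hat\Sigma_h(x)-h^2I)$, and $D\hat f(x)$ is a positive multiple of $\int z\,d\hat\mu$. By \eqref{eq:mean} and \eqref{eq:direction}, a fixed point with $|x-y|\le2h$ satisfies
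\[
\Phi(t/h)=\frac{a_1}{a_1+a_2}+o(1).
\]
As $a_1\ne a_2$, this is impossible if $|t|\le ch$, for small $c$ and large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcrs}]
We work on the event of Lemma~\ref{lem:empirical}, with $n$ large and $C_0\ge1$. Then $\eps_n\le h^5/C_0$. The constants $C_1,C_2,C_3$ below do not depend on $C_0$.

Let $v=\Vo(\hat\Sigma_h(x))$. By \eqref{eq:direction}, $|v-\xi|\le C_1h$. Let $\PP$ be the image of $\hat\mu/\hat\mu(\R^d)$ under $z\mapsto v^\top z$. The log-concave estimator is affinely equivariant. So the sign of $v$ is immaterial, and the step is $m=h\hat m$, where $\hat m$ is a mode of the estimator for $\PP$.

\emph{Step 1: Comparison with a population mode.}
For $|u|\le1$ put
\[
p(u)=\frac1{\hat\mu(\R^d)}\int_{w\perp v,\ |w|\le r_0/h}K(w+uv)\,\frac{f(x+hw+huv)}{f(y)}\,dw .
\]
On $y+\BB_{2r_0}$, the function $\ell$ is semiconcave with a constant $\kappa$ independent of $y$. Once $\kappa h^2\le1/2$, the integrand times $e^{u^2/4}$ is log-concave in $(w,u)$. Hence $\log p(u)+u^2/4$ is concave by \cite{Pr}. By \eqref{eq:taylor}, $p=\phi+O(h)$, so $1/5\le p\le1/2$. For almost every $u$,
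\begin{equation}\label{eq:score}
(\log p)'(u)=-u+h\,\Ex\,\partial_v\ell(x+hY_u+huv),
\end{equation}
where $Y_u$ has density proportional to the integrand. Thus the maximizer $m_0$ of $p$ satisfies $|m_0|\le Lh$.

By \eqref{eq:slab} and \eqref{eq:taylor}, the distribution function $G$ of $\PP$ satisfies $\sup|G-\Phi|=O(h)$. As $\PP$ has a bounded second moment, $\int|G-\Phi|\to0$ uniformly. The region $|w|>r_0/h$ has $\mu$-measure $o(h^5)$. So \eqref{eq:slab} implies \eqref{eq:noise} with $\delta=C_2C_0^{-1/5}h$. By Lemma~\ref{lem:mode}, we can fix $C_0$ such that
\begin{equation}\label{eq:modeerror}
|\hat m-m_0|\le ah/4 .
\end{equation}

\emph{Step 2: Drift towards the crease.}
The density of $Y_u$ is at most a constant times the standard Gaussian density on $v^\perp$. Fix $\rho_0$ such that $\Pr(|Y_u|>\rho_0)\le a/(8L)$. Suppose that $t\ge C_3h^2$. Let $|u|\le Lh$, and let $w\perp v$ with $|w|\le\rho_0$. Then $|\xi^\top w|=|(\xi-v)^\top w|\le C_1\rho_0h$. So the point $y'=x+hw+huv$ satisfies
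\[
|y'-y|\le(\rho_0+3)h,\qquad\xi^\top(y'-y)\ge(C_3-C_1\rho_0-L)h^2 .
\]
We have $(\ell_1-\ell_2)(y')=(a_1+a_2)\,\xi^\top(y'-y)+O(|y'-y|^2)$. Fix $C_3\ge2L$ so large that this is positive. Then $\ell=\ell_2$ near $y'$, and
\[
\partial_v\ell(y')=-a_2+O(h)\le-3a/4 .
\]
The expectation in \eqref{eq:score} is therefore at most $-3a/4+2L\cdot a/(8L)=-a/2$ for almost all $|u|\le Lh$. It follows that $m_0\le-ah/2$. The case $t\le-C_3h^2$ is symmetric. Together with \eqref{eq:modeerror}, this gives
\begin{equation}\label{eq:step}
|m|\le2Lh^2\ \text{ always},\qquad m\operatorname{sign}(t)\le-ah^2/4\ \text{ if }|t|\ge C_3h^2 .
\end{equation}

\emph{Step 3: Iteration.}
Let $x_0,x_1,\dots$ be the iterates, and $t_j=\xi^\top(x_j-y)$. Suppose that $|x_j-y|\le2h$. Then $t_{j+1}=t_j+m\,\xi^\top v$ with $1/2\le\xi^\top v\le1$. By \eqref{eq:step} and $C_3\ge2L$,
\[
|t_{j+1}|\le\max\bigl(|t_j|-ah^2/8,\ 2C_3h^2\bigr).
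\]
The component of $x_j-y$ orthogonal to $\xi$ starts at $0$ and changes by at most $2LC_1h^3$ in each step. By induction, for all $j\le\lceil\Lambda/h\rceil$ this component is $O(h^2)$,
\[
|t_j|\le\max\bigl(h-jah^2/8,\ 2C_3h^2\bigr),
\]
and $|x_j-y|\le2h$.

If the algorithm makes all $\lceil\Lambda/h\rceil\ge8/(ah)$ steps, the final value of $|t_j|$ is at most $2C_3h^2$. If it stops because $|m|\le\mathrm{tol}<ah^2/4$, then $|t_j|<C_3h^2$ before the last step by \eqref{eq:step}, and the final value is again at most $2C_3h^2$. In both cases $|\hat x-y|\le Ch^2$.
\end{proof}

\end{document}
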